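\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Dimension-Free Comparisons of Skewed and Orthogonal Lattices for Gaussian Wiretap Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
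\maketitle

\begin{abstract}
The standard probability bounds for lattice wiretap codes are governed by the series $\psi_\Lambda(x)=\sum_{\bt\in\Lambda}e^{-x\|\bt\|^2}$. Karrila and Hollanti proved that a skewed lattice with Gram--Schmidt norms $a_i$ has a smaller series than the orthogonal lattice with the same norms. We strengthen this in two ways. First, when the numbers $xa_i^2$ lie in a fixed compact subset of $(0,\infty)$, we determine the logarithm of the ratio of the two series up to factors independent of the dimension $n$. Second, we show that $\psi_\Lambda(x)\le\psi_{\Z^n}(x)$ for every stable lattice with all $|\log a_i|\le\eps$, where $\eps>0$ depends on $x$ but not on $n$. A tolerance $\eps$ of order $(\log n)^{-3}$ suffices for all $x>0$ at once. This confirms the sharp reverse Minkowski conjecture of Regev and Stephens-Davidowitz in these cases.
\end{abstract}

\section{Introduction}

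In a Gaussian wiretap channel, a transmitted vector reaches the legitimate receiver Bob with noise variance $\sigma_b^2$ and the eavesdropper Eve with a larger variance $\sigma_e^2$. A lattice coset code \cite{OSB} uses nested lattices $\Lambda_e\subset\Lambda_b$. The usual upper bounds for the receiver's error probability (REP) and the eavesdropper's correct decision probability (ECDP) are both expressed by the series $\psi_\Lambda(x)$, which the designer wants to be small.

Karrila and Hollanti \cite{KH} showed that if $\Lambda$ has a triangular generator matrix with diagonal $a_1,\dots,a_n$ and differs from $\Lambda_o=\diag(a_1,\dots,a_n)\Z^n$, then
\begin{equation}\label{KH}
\psi_\Lambda(x)<\psi_{\Lambda_o}(x)\qquad\text{for all }x>0 .
\end{equation}
This does not say how large the improvement is. Moreover, for lattices of volume one it gives a comparison with $\Z^n$ only if every $a_i$ is exactly $1$, because otherwise $\psi_{\Lambda_o}>\psi_{\Z^n}$ \cite{FS}.

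The expected general statement is the conjecture of Regev and Stephens-Davidowitz \cite{RS} that $\psi_\Lambda\le\psi_{\Z^n}$ for every \emph{stable} lattice, that is, every lattice of volume one with no sublattice of smaller volume. They proved it for $x\ge(n+2)/2$ and for $x\le2\pi^2/(n+2)$, ranges that miss any fixed $x$ when $n$ is large. An analogue for the Epstein zeta function is proved in \cite{ERS}. For all $x$, the conjecture has been verified for several integral unimodular families: those of rank at most $32$ \cite{K1}, those built from binary self-dual codes \cite{K2}, and the extremal ones \cite{SDS}. The general reverse Minkowski theorems of \cite{RS} and of Letwin, Reis and Rothvoss \cite{LRR} apply to all stable lattices, but they lose a dilation factor.

Our results are the following.
\begin{itemize}
\item[i)] If all $xa_i^2$ lie in $[1/K,K]$, then $\log(\psi_{\Lambda_o}(x)/\psi_\Lambda(x))$ equals a single rounding statistic $\gamma$, up to factors depending only on $K$. The number $\gamma$ involves neither $x$ nor the $a_i$. This contains \eqref{KH} (Theorem \ref{gain}).
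\item[ii)] There is an absolute constant $c_0>0$ such that the conjecture holds at $x$ for every stable lattice, of any dimension, with all $|\log a_i|\le c_0\min(x/\pi,\pi/x)^3$ (Theorem \ref{main}).
\item[iii)] The conjecture holds at every $x>0$ for stable lattices with all $|\log a_i|\le c_1/\log^3(n+1)$, where $c_1>0$ is absolute (Theorem \ref{main}).
\end{itemize}
In ii) and iii), no integrality is assumed and the off-diagonal entries are restricted only by stability. Put $s_i=\log a_i$. An uneven diagonal costs an amount of order $\sum s_i^2$ in $\log\psi$. We show that stability forces enough skewing to gain an amount almost linear in the $|s_i|$, which outweighs this cost. We do not prove the conjecture for arbitrary stable lattices.

\section{Preliminaries}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. A lattice is generated by the columns of a matrix. Its volume and its dual $\Lambda^\star$ are taken inside its span. A sublattice $S$ is \emph{primitive} if $S=\Lambda\cap\operatorname{span}S$, and then $\Lambda/S$ is the projection of $\Lambda$ onto $S^\perp$.

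With $\hat f(\mathbf y)=\int f(\bt)e^{-2\pi i\bt\cdot\mathbf y}d\bt$, the Poisson formula reads $\sum_\Lambda f=\vol(\Lambda)^{-1}\sum_{\Lambda^\star}\hat f$. We use it for Schwartz functions, and for continuous compactly supported $f$ with $\sum_{\Lambda^\star}|\hat f|<\infty$.

\begin{definition}
For $x>0$ let $\psi_\Lambda(x)=\sum_{\bt\in\Lambda}e^{-x\|\bt\|^2}$ and $\vartheta(x)=\psi_\Z(x)$. For $\bu\in\operatorname{span}\Lambda$ let
\[
f_{\Lambda,x}(\bu)=\psi_\Lambda(x)^{-1}\sum_{\bt\in\Lambda}e^{-x\|\bt+\bu\|^2}.
\]
\end{definition}

By the Poisson formula, $f_{\Lambda,x}$ is the characteristic function of a symmetric probability law on $\Lambda^\star$. In particular $f_{\Lambda,x}\le1$, which gives $\psi_\Lambda\le\psi_S\,\psi_{\Lambda/S}$ for primitive $S$. For rank $n$ and volume one, we also have
\begin{equation}\label{dual}
\psi_\Lambda(x)=(\pi/x)^{n/2}\psi_{\Lambda^\star}(\pi^2/x).
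\end{equation}

\begin{thm}[Regev and Stephens-Davidowitz \cite{RSineq}]\label{mono}
For fixed $\Lambda$ and $\bu$, the value $f_{\Lambda,x}(\bu)$ is nonincreasing in $x$.
\end{thm}

\begin{interpretation}
The ECDP is at most $\vol(\Lambda_b)(2\pi\sigma_e^2)^{-n/2}\psi_{\Lambda_e}(1/(2\sigma_e^2))$, and the REP is at most $\frac12(\psi_{\Lambda_b}(1/(8\sigma_b^2))-1)$; see \cite{OSB,KH}. Our statements about codes refer to these two bounds.
\end{interpretation}

\begin{definition}
A lattice is \emph{stable} if it has volume $1$ and all its nonzero sublattices have volume at least $1$.
\end{definition}

\begin{thm}[Stuhler and Grayson; see {\cite[Sec.~2]{RS}}]\label{facts}
\begin{itemize}
\item[i)] The stable lattices of rank $n$ form a compact subset of the space of lattices of volume one, and this subset is closed under duality.
\item[ii)] A lattice $N$ on the boundary of this subset has a proper nonzero primitive sublattice $S$ such that $S$ and $N/S$ are stable.
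\item[iii)] Every lattice $\Gamma$ has a unique chain of primitive sublattices $0=\Gamma_0\subset\dots\subset\Gamma_l=\Gamma$ such that $\Gamma_j/\Gamma_{j-1}$ is $\sqrt{y_j}$ times a stable lattice and $y_1<\dots<y_l$.
\end{itemize}
\end{thm}

The chain in iii) is the \emph{canonical filtration}, and we call the $y_j$ the \emph{scales} of $\Gamma$.

We also need some one-dimensional notation. Write $t=[t]+\{t\}$ with $[t]\in\Z$ and $\{t\}\in[-\frac12,\frac12)$, and set
\[
\nu(t)=e^{-\{t\}^2},\qquad u^\circ(r)=\sum_{z\in\Z}u(z+r),\qquad \sinc t=\frac{\sin\pi t}{\pi t}.
\]
The function $\sinc^2$ is the Fourier transform of $\max(0,1-|t|)$, and $(\sinc^2)^\circ\equiv1$. For a symmetric probability law $\alpha$ on $\Z$, put $\hat\alpha(r)=\sum_z\alpha(z)\cos2\pi zr$. Let $w_q(t)=e^{-qt^2}/\vartheta(q)$, and let $D_q$ be the law obtained by restricting $w_q$ to $\Z$. Then
\begin{equation}\label{oned}
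w_q^\circ=\hat D_{\pi^2/q},\qquad \nu^{\pi^2/q}\le\hat D_q\le\nu^{16D_q(1)} .
\end{equation}
The identity is the Poisson formula. The lower bound follows from $w_q^\circ(r)=e^{-qr^2}\sum_zD_q(z)\cosh(2qzr)$. The upper bound follows from $1-\hat D_q(r)\ge4D_q(1)\sin^2\pi r$. In particular, $\hat D_1\le\nu$.

\section{The gain of a skewing}

Let $\Lambda$ have an upper triangular generator matrix with positive diagonal $a_1,\dots,a_n$. Every basis takes this form after an orthogonal transformation, and the $a_i$ are its Gram--Schmidt norms. We write
\begin{equation}\label{shape}
\Lambda=\diag(a_1,\dots,a_n)L,\qquad \Lambda_o=\diag(a_1,\dots,a_n)\Z^n,
\end{equation}
so that $L$ has an upper triangular generator with unit diagonal. For a tuple $u=(u_1,\dots,u_n)$ of nonnegative functions on $\R$, let
\[
Z_L(u)=\sum_{\bt\in L}\prod_{i=1}^nu_i(t_i).
\]
Operations on tuples are performed componentwise.

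\begin{lemma}\label{tri}
The following hold for $L$, and also for $L^\star$.
\begin{itemize}
\item[i)] $Z_L(u)\le\prod_i\sup u_i^\circ$, with equality if every $u_i^\circ$ is constant.
\item[ii)] If $v_i>0$ and $(u_i^2/v_i)^\circ\le1$ for all $i$, then $Z_L(v)\ge Z_L(u)^2$.
\item[iii)] If $u_i^\circ\equiv1$ for all $i$ and $p\ge1$, then $Z_L(uv^p)\ge Z_L(uv)^p$.
\end{itemize}
\end{lemma}

\begin{proof}
The first lattice coordinate occurs only in $t_1$, and summing over it produces a value of $u_1^\circ$. Repeating this proves i). For $L^\star$, start from the last coordinate. Part ii) follows from i) and the Cauchy--Schwarz inequality $Z_L(u)^2\le Z_L(v)Z_L(u^2/v)$. In iii), the weights $\prod_iu_i(t_i)$ sum to $1$ by i), so Jensen's inequality applies.
\end{proof}

For each $\bz\in\Z^n$ there is exactly one $\bt(\bz)\in L$ with $[t_i]=z_i$ for all $i$. It is the output of Babai's nearest plane algorithm \cite{Babai}.

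\begin{definition}
For a tuple $\alpha$ of probability laws on $\Z$, let
\[
\gamma_L(\alpha)=-\log\E\,e^{-\|\bt(\bz)-\bz\|^2},
\]
where the $z_i$ are independent with laws $\alpha_i$. The \emph{skewness} of $L$ is $\gamma(L)=\gamma_L(D_1,\dots,D_1)$.
\end{definition}

Thus $\gamma(L)\ge0$, with equality only for $L=\Z^n$. Writing $\bar\alpha_i(t)=\alpha_i([t])$, we have $e^{-\gamma_L(\alpha)}=Z_L(\bar\alpha\nu)$.

In high dimension, different product laws are typically almost mutually singular. Nevertheless, the next lemma shows that they give comparable values of $\gamma_L$. For a symmetric, everywhere positive law $\alpha$ on $\Z$, put
\[
J(\alpha)=\sum_z\frac{(\alpha(z+1)-\alpha(z))^2}{\alpha(z)} .
\]
Completing the square gives $J(D_q)=e^{2q}-1$. By Cauchy--Schwarz, convolution with a probability law does not increase $J$.

\begin{lemma}\label{change}
Let $J,p\ge1$. Let $\alpha_i,\beta_i$ be symmetric positive laws with $J(\alpha_i),J(\beta_i)\le J$, $\hat\beta_i\ge0$ and $\hat\alpha_i\ge\hat\beta_i^{\,p}$. Then
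\[
\gamma_L(\alpha)\le(J+1)(2J+10)\,p\,\gamma_L(\beta).
\]
\end{lemma}

\begin{proof}
Let $T_\alpha$ be the tuple of piecewise linear interpolants of the $\alpha_i$. In each coordinate, $T_\alpha^\circ\equiv1$ and $T_\alpha\ge\bar\alpha/2$. For $r\in[-\frac12,\frac12)$ we have $T_\alpha(z+r)-\alpha(z)=|r|(\alpha(z\pm1)-\alpha(z))$. Hence
\[
(T_\alpha^2/\bar\alpha)^\circ(r)\le1+Jr^2,\qquad
(\bar\beta^2/T_\beta)^\circ(r)=1+\big((T_\beta-\bar\beta)^2/T_\beta\big)^\circ(r)\le1+2Jr^2 .
\]
Let $\chi(t)=1-\frac12\sin^2\pi t$, so that $\nu^{10}\le\chi\le\nu$. Parts ii) and iii) of Lemma \ref{tri} give
\begin{align*}
Z_L(\bar\alpha\nu)&\ge Z_L(T_\alpha\nu^{(J+1)/2})^2\ge Z_L(T_\alpha\chi)^{J+1},\\
Z_L(T_\beta\chi)&\ge Z_L(\bar\beta\nu^{J+5})^2\ge Z_L(\bar\beta\nu)^{2J+10}.
\end{align*}
It remains to show that $Z_L(T_\alpha\chi)\ge Z_L(T_\beta\chi)^p$. The function $\max(0,1-|t|)\chi(t)$ has Fourier transform
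\[
\varphi(y)=\tfrac34\sinc^2y+\tfrac18\sinc^2(y-1)+\tfrac18\sinc^2(y+1),
\]
with $\varphi\ge0$ and $\varphi^\circ\equiv1$. Each $T_{\alpha_i}\chi$ is the $\alpha_i$-average of the integer translates of this function. Applying the Poisson formula to each product of translates and averaging, we get $Z_L(T_\alpha\chi)=Z_{L^\star}(\varphi\hat\alpha)$, and likewise for $\beta$. Finally, $Z_{L^\star}(\varphi\hat\alpha)\ge Z_{L^\star}(\varphi\hat\beta)^p$ by Lemma \ref{tri} iii).
\end{proof}

\begin{lemma}\label{weights}
Let $u_1,\dots,u_n$ be even nonnegative Schwartz functions, positive on $[-\frac12,\frac12]$, with $\hat u_i\ge0$ and $u_i^\circ(0)=1$. Suppose that $b,b'\ge1$ and that for all $i$ and $|r|\le\frac12$,
\[
\sum_{z:\,u_i(z)>0}\frac{u_i(z)^2}{u_i(z+r)}\le e^{br^2},\qquad \sum_zu_i(z)\cos2\pi zr\ge e^{-b'r^2}.
\]
Then $Z_L(u)\ge e^{-Cbb'\gamma(L)}$. The function $w_q$ satisfies the hypotheses whenever $b\ge2q$ and $b'\ge\pi^2/q$.
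\end{lemma}

\begin{proof}
Let $v_i(t)=\sum_jD_1(j)u_i(t-j)>0$, and let $\alpha_i$ be the restriction of $v_i$ to $\Z$. Since $\hat u_i\ge0$, the Poisson formula shows that the sum of $\prod_iu_i(t_i)$ over any translate of $L$ is at most $Z_L(u)$. Hence $Z_L(u)\ge Z_L(v)$.

By Cauchy--Schwarz,
\[
\frac{\alpha_i(z)^2}{v_i(z+r)}\le\sum_{j:\,u_i(z-j)>0}D_1(j)\frac{u_i(z-j)^2}{u_i(z-j+r)},
\]
so $(\bar\alpha_i^2/v_i)^\circ\le\nu^{-b}$. Lemma \ref{tri} gives $Z_L(v)\ge Z_L(\bar\alpha\nu^b)^2\ge e^{-2b\gamma_L(\alpha)}$. Now $J(\alpha_i)\le J(D_1)<7$ and $\hat\alpha_i\ge\hat D_1\nu^{b'}\ge\hat D_1^{1+b'}$. Thus $\gamma_L(\alpha)\le Cb'\gamma(L)$ by Lemma \ref{change}.

For $w_q$, the first sum in the hypothesis equals $e^{2qr^2}w_q^\circ(r)$ and the second equals $\hat D_q(r)$. Both are bounded as required by \eqref{oned}.
\end{proof}

We can now state the quantitative form of \eqref{KH}.

\begin{thm}\label{gain}
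With the notation \eqref{shape}, let $g_\Lambda(x)=\log\big(\psi_{\Lambda_o}(x)/\psi_\Lambda(x)\big)$. For each $K\ge1$ there is $c_K>0$, depending only on $K$, such that
\[
c_K\,\gamma(L)\le g_\Lambda(x)\le CK^2\gamma(L)
\]
whenever $1/K\le xa_i^2\le K$ for all $i$.
\end{thm}

\begin{interpretation}
\begin{itemize}
\item[i)] Skewing Eve's lattice multiplies the ECDP bound by $e^{-g}$. For fixed $K$, this factor is exponentially small in $n$ exactly when $\gamma(L)$ is of order $n$.
\item[ii)] The gain $g$ at one noise level determines the gain at every other level in the stated range, up to factors independent of $n$. The same holds if the coordinates are scaled by fading coefficients bounded above and below, since this leaves $L$ unchanged.
\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{gain}]
Put $q_i=xa_i^2$, $w=(w_{q_i})_i$ and $\beta=(D_{q_i})_i$, and write $g=g_\Lambda(x)$. Then $e^{-g}=Z_L(w)$, and Lemma \ref{weights} gives the upper bound.

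By \eqref{oned} there is $\kappa\in(0,1]$, depending only on $K$, such that $w_{q_i}^\circ\le\nu^\kappa$ and $\hat\beta_i\le\nu^\kappa$. Let $W_i=w_{q_i}/w_{q_i}^\circ$. Then $W_i^\circ\equiv1$ and $Z_L(W\nu^\kappa)\ge e^{-g}$. For $r\in[-\frac12,\frac12)$, completing the square gives
\[
(W_i^2/\bar\beta_i)^\circ(r)=\frac{e^{2q_ir^2}w_{q_i}^\circ(2r)}{w_{q_i}^\circ(r)^2}\le e^{4Kr^2}.
\]
By Lemma \ref{tri},
\[
Z_L(\bar\beta\nu)\ge Z_L(W\nu^{2K+1})^2\ge e^{-(4K+2)g/\kappa},
\]
that is, $\gamma_L(\beta)\le(4K+2)g/\kappa$. Finally, $\hat D_1\ge\nu^{\pi^2}\ge\hat\beta_i^{\,\pi^2/\kappa}$. Lemma \ref{change} with $J=e^{2K}$ bounds $\gamma(L)$ by $\gamma_L(\beta)$ times a factor depending only on $K$.
\end{IEEEproof}

We record two consequences. First, reversing the order of the coordinates and of the basis vectors puts $\Lambda^\star$ in the form \eqref{shape}, with diagonal $1/a_n,\dots,1/a_1$ and with a lattice $L'$ isometric to $L^\star$. By \eqref{dual}, $g_{L'}(\pi)=g_L(\pi)$. The theorem therefore gives
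\begin{equation}\label{gdual}
c\,\gamma(L)\le\gamma(L')\le C\gamma(L).
\end{equation}

Second, we can track the dependence on large $x$. As in \cite{KH}, let $\Lambda_k\subset\R^k$ be generated by the first $k$ columns, and write the $k$th column as $(\bmm_k,a_k)$. Summing layer by layer gives
\begin{equation}\label{layers}
\psi_\Lambda(x)=\prod_{k=1}^nR_k,\qquad R_k=\sum_{z\in\Z}e^{-xa_k^2z^2}f_{\Lambda_{k-1},x}(z\bmm_k),
\end{equation}
where $f_{\Lambda_0,x}=1$.

\begin{lemma}\label{largex}
If all $a_i\in[\frac12,2]$ and $x\ge\pi$, then $g_\Lambda(x)\ge c\,e^{-x\max_ia_i^2}\,\gamma(L)$.
\end{lemma}

\begin{proof}
By \eqref{layers}, $g_\Lambda(x)=-\sum_k\log\E f_{\Lambda_{k-1},x}(z\bmm_k)$, where $z$ has law $D_{xa_k^2}$. Let $d_k=1-f_{\Lambda_{k-1},\pi}(\bmm_k)$. Using $-\log y\ge1-y$, the terms $z=\pm1$ and Theorem \ref{mono}, we obtain $g_\Lambda(x)\ge ce^{-x\max_ia_i^2}\sum_kd_k$.

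A real characteristic function satisfies $1-f(z\bu)\le z^2(1-f(\bu))$ for integers $z$. At $x=\pi$, each expectation above is therefore at least $1-Cd_k$. It is also at least $D_{\pi a_k^2}(0)\ge c$. Hence $g_\Lambda(\pi)\le C\sum_kd_k$, and Theorem \ref{gain} completes the proof.
\end{proof}

\section{Skewing a nearly cubic lattice}

We now show that a stable lattice with an uneven diagonal must have large skewness. Our tool is a logarithmic Sobolev inequality with an absolute constant. It belongs to the same circle of estimates as \cite{LRR}, and we claim no novelty for it or for Lemma \ref{cons}. We include direct proofs for completeness. The device of maximizing over stable lattices and splitting at the boundary comes from Shapira and Weiss \cite{SW} and from \cite{RS}.

For a lattice $N$ of rank $n$, give the torus $\T_N=\R^n/N^\star$ its Haar probability measure. Its characters are indexed by $N$. If $S\subset N$ is primitive, then $\T_{N/S}$ is the subtorus parallel to $S^\perp$, and the quotient is $\T_S$. We call the cosets of this subtorus \emph{fibres}. For smooth positive probability densities $\rho$ on $\T_N$, put
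\[
\Ent(\rho)=\int\rho\log\rho,\qquad I(\rho)=\int\frac{\|\nabla\rho\|^2}{\rho},\qquad
F(N,\tau)=\sup_\rho\Big(\Ent(\rho)-\frac\tau2I(\rho)\Big).
\]
We use two classical results.
\begin{itemize}
\item (Rothaus \cite{Rothaus}.) For each $\tau>0$, the supremum is attained by a smooth positive density.
\item (Gross \cite{Gross}.) Suppose that $\Ent(f^2)\le\lambda\sum_{\bt\in N}\|\bt\|^2|\hat f(\bt)|^2$ for all smooth $f>0$ with $\|f\|_2=1$. Then the Fourier multiplier $e^{-s\|\bt\|^2}$ is a contraction from $L^p$ to $L^2$ for $p=1+e^{-4s/\lambda}$.
\end{itemize}
We have $F(\sqrt yN,\tau)=F(N,y\tau)$, and for primitive $S$,
\begin{equation}\label{subadd}
F(N,\tau)\le F(S,\tau)+F(N/S,\tau).
\end{equation}
Indeed, $\Ent(\rho)$ is the entropy of the marginal on $\T_S$ plus the mean entropy of the conditional densities on the fibres. The $S^\perp$-part of $I(\rho)$ is the mean of $I$ over these conditional densities. The remaining part is at least $I$ of the marginal, by Cauchy--Schwarz.

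\begin{lemma}\label{lsi}
Let $h(\tau)=\frac12\log(4/\tau)+\frac12\sqrt\tau-1$ for $0<\tau\le4$, and $h(\tau)=0$ for $\tau\ge4$. Every stable lattice $N$ of rank $n$ satisfies $F(N,\tau)\le nh(\tau)$.
\end{lemma}

\begin{proof}
The function $h$ is nonnegative and $C^1$, and its right second derivative satisfies $\tau^2h''(\tau)<\frac12$.

Write $\rho=e^{-V}$, $H=\nabla^2V$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$, and let $\E$ denote expectation under $\rho$. Integration by parts gives $\E[u\mathcal Lv]=-\E[\nabla u\cdot\nabla v]$ and $\E H=\E[\nabla V\nabla V^T]$. Along the heat flow $\partial_s\rho_s=\frac12\Delta\rho_s$ we have $(\E u)'=\E[\partial_su+\frac12\Delta u]$ and $\partial_sH+\frac12\Delta H=\mathcal LH-H^2$. These yield the standard identities
\begin{equation}\label{heat}
\Ent'=-\tfrac12I,\qquad I'=-\E\tr H^2,\qquad I''=\E\|\nabla H\|^2+2\E\tr H^3,
\end{equation}
where $\|\nabla H\|^2$ is the sum of the squares of all third derivatives of $V$.

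Since $I$ decreases and $\rho_\tau\le\psi_N(2\pi^2\tau)$ pointwise, we get
\[
F(N,\tau)\le\log\psi_N(2\pi^2\tau)=-\tfrac n2\log(2\pi\tau)+\log\psi_{N^\star}(1/(2\tau)).
\]
Hence $F-nh$ has nonpositive upper limit as $\tau\to0$ and as $\tau\to\infty$, uniformly over stable lattices of rank $n$. Also, $F$ is continuous, because it is a finite supremum of affine functions of $\tau$ times the Gram matrix, and hence a finite convex function.

Suppose the lemma fails, and take $n$ minimal. Then $F-nh$ has a positive maximum at some $(N,\tau)$. By \eqref{subadd} and Theorem \ref{facts} ii), $N$ is not a boundary point. Let $\rho$ attain $F(N,\tau)$; it is not constant. For symmetric traceless $B$, replacing $N$ by $e^{B/2}N$ and transporting $\rho$ preserves $\Ent(\rho)$ and turns $I(\rho)$ into $\tr(e^B\E H)$. Maximality therefore forces $\E H=j\,\mathrm{Id}$ for some $j>0$.

For smooth $\phi$ with $\E\phi=0$, replacing $\rho$ by $\rho(1+s\phi)$ changes $\Ent-\frac\tau2I$ by
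\[
-s\,\E\Big[\phi\Big(V+\tau\Delta V-\frac\tau2\|\nabla V\|^2\Big)\Big]+\frac{s^2}2\big(\E\phi^2-\tau\E\|\nabla\phi\|^2\big)+O(s^3).
\]
Thus $V+\tau\Delta V-\frac\tau2\|\nabla V\|^2$ is constant, and $\E\phi^2\le\tau\E\|\nabla\phi\|^2$. Differentiating the first relation twice gives $\tau\mathcal LH=\tau H^2-H$. Pairing this with $\mathrm{Id}$ and with $H$, we find
\[
\tau\E\tr H^2=nj,\qquad \tau\E\|\nabla H\|^2=\E\tr H^2-\tau\E\tr H^3 .
\]
Apply the second relation to the entries of $H-j\,\mathrm{Id}$ and sum. This gives $\E\tr H^2-nj^2\le\tau\E\|\nabla H\|^2$, and hence $\tau\E\tr H^3\le nj^2$.

Now run the heat flow from $\rho$, let $\tau_s=\tau(1+js)$, and put $\Phi(s)=\Ent(\rho_s)-\frac12\tau_sI(\rho_s)-nh(\tau_s)$ for $s\ge0$. We have $\Phi(s)\le\Phi(0)$. Also $\Phi'(0)=0$, because the expression is stationary in both $\rho$ and $\tau$. But \eqref{heat} and the last relations give
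\[
\Phi''(0)=-\frac\tau2\E\tr H^3+nj^2-nj^2\tau^2h''(\tau)\ge nj^2\Big(\frac12-\tau^2h''(\tau)\Big)>0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{cons}
\begin{itemize}
\item[i)] If $N$ is stable of rank $n$, then $\frac1n\log\psi_N(y)\le\frac12\log^+(\pi/y)+Ce^{-c\max(y,1/y)}$ for all $y>0$.
\item[ii)] If all scales of a lattice $N$ are at least $B$, then the multiplier $e^{-\|\bt\|^2/2}$ is a contraction from $L^p(\T_N)$ to $L^2(\T_N)$ for $p=1+e^{-B/(16\pi^2)}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We use Nash's argument \cite{Nash}. Let $\ell=\frac1n\log\psi_N$ and
\[
f(\xi)=\psi_N(y)^{-1/2}\sum_{\bt\in N}e^{-y\|\bt\|^2/2}e^{2\pi i\bt\cdot\xi}>0 .
\]
Then $\int f^2=1$ and $I(f^2)=-16\pi^2n\ell'(y)$. Jensen's inequality gives $\Ent(f^2)\ge-2\log\int f=n\ell(y)$. By Lemma \ref{lsi}, $\ell+8\pi^2\tau\ell'\le h(\tau)$ for every $\tau$.

The choice $\tau=y/(8\pi^2)$ gives $(y\ell)'\le h(y/(8\pi^2))$. Since $y\ell(y)\to0$ as $y\to0$, integration yields $\ell(\pi)\le C$. The choice $\tau=4$ then gives $\ell(y)\le Ce^{-cy}$ for $y\ge\pi$. For $y<\pi$, use \eqref{dual}.

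ii) Lemma \ref{lsi} and \eqref{subadd}, applied along the canonical filtration, give $F(N,4/B)\le0$. Apply Gross's theorem with $\lambda=32\pi^2/B$ and $s=\frac12$.
\end{proof}

The next lemma bounds a Gaussian sum that is wide in $k$ coordinates and narrow in the others. Without the weight $\omega$, its error term would be proportional to $n$. With the weight, $n$ does not appear.

\begin{lemma}\label{weighted}
Let $\Lambda\subset\R^n$ be stable, let $A\subset\{1,\dots,n\}$ have $k$ elements, and let $P$ exceed a sufficiently large absolute constant. Let $\omega:\Lambda\to[0,\infty)$ be positive definite, with $\omega(0)=1$ and $\sum_\Lambda\omega\le e^m$. Then
\[
\log\sum_{\bt\in\Lambda}\omega(\bt)^2\exp\Big(-\frac1P\sum_{i\in A}t_i^2-P\sum_{i\notin A}t_i^2\Big)\le\frac k2\log(\pi P)+C(k+m)e^{-cP}.
\]
\end{lemma}

\begin{proof}
Scale the coordinates in $A$ by $P^{-1/2}$ and the others by $P^{1/2}$. Call the resulting lattice $\Gamma$, and transport $\omega$ to it. By stability, a sublattice of $\Gamma$ of rank $r$ has squared volume at least $\max(P^{-r},P^{r-2k})$.

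Let $S$ be the largest member of the canonical filtration of $\Gamma$ whose scales are all at most $P/e$, possibly $S=0$. List its scales as $y_1,\dots,y_r$, each repeated according to the rank of its quotient. Their product is $\vol(S)^2$, so the volume bound gives
\begin{equation}\label{scales}
y_i\ge1/P,\qquad r\le\sum_{i=1}^r\log(P/y_i)\le2k\log P .
\end{equation}

We first estimate $\psi_S(1)$. Let $\theta=\log(\pi P)/(4\log P)\in[\frac14,\frac38]$. For $y\in[1/P,P]$ and $Y=\max(y,1/y)$,
\[
\theta\log\frac Py-\frac12\log^+\frac\pi y=\min\Big(\theta\log\frac Py,\ \big(\tfrac12-\theta\big)\log(Py)\Big)\ge\frac18\log\frac PY .
\]
For large $P$, the error term of Lemma \ref{cons} i) satisfies $Ce^{-cY}\le\frac18\log(P/Y)+Ce^{-cP/2}$. This is clear for $Y\ge P/2$. For $Y<P/2$, either $Ce^{-cY}\le\frac18\log2$, or $Y$ is bounded by an absolute constant and $\log(P/Y)$ is large. Multiplying the bounds of Lemma \ref{cons} i) along the filtration and using \eqref{scales}, we obtain
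\begin{equation}\label{psiS}
\log\psi_S(1)\le\theta\sum_{i=1}^r\log\frac P{y_i}+Cre^{-cP/2}\le\frac k2\log(\pi P)+Cke^{-cP}.
\end{equation}

Next, consider $\Omega(\xi)=\sum_{\bt\in\Gamma}\omega(\bt)e^{2\pi i\bt\cdot\xi}$ on $\T_\Gamma$. It satisfies $0\le\Omega\le e^m$ and $\int\Omega=1$. Factor the multiplier $e^{-\|\bt\|^2/2}$ as $\mathcal P_1\mathcal P_2$, where $\mathcal P_1$ and $\mathcal P_2$ average over Gaussian translations in $\operatorname{span}S$ and $S^\perp$, respectively. The sum to be bounded is $\|\mathcal P_1\mathcal P_2\Omega\|_2^2$.

All scales of $\Gamma/S$ exceed $P/e$. By Lemma \ref{cons} ii), $\mathcal P_2$ is a contraction from $L^p$ to $L^2$ on each fibre, with $p=1+e^{-cP}$. Let $G(\xi)$ be the $L^p$ norm of $\Omega$ on the fibre through $\xi$. By Minkowski's integral inequality, the $L^2$ norm of $\mathcal P_1\mathcal P_2\Omega$ on that fibre is at most $(\mathcal P_1G)(\xi)$. Since $G$ is constant on fibres, its Fourier coefficients are supported on $S$. Therefore
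\[
\|\mathcal P_1\mathcal P_2\Omega\|_2^2\le\sum_{\bt\in S}|\hat G(\bt)|^2e^{-\|\bt\|^2}\le\|G\|_1^2\,\psi_S(1).
\]
Finally, $\|G\|_1\le\|\Omega\|_p\le e^{m(p-1)}$, and \eqref{psiS} completes the proof.
\end{proof}

\begin{lemma}\label{count}
Let $\Lambda$ in \eqref{shape} be stable, with all $a_i\in[\frac12,2]$. For $0<\delta\le\frac14$,
\[
\#\{i:|\log a_i|\ge\delta\}\le C\gamma(L)\,\frac{\log^2(1/\delta)}{\delta}.
\]
\end{lemma}

\begin{proof}
By duality and \eqref{gdual}, it suffices to bound the size $k$ of $A=\{i:a_i\le e^{-\delta}\}$. For $i\in A$ we have $e^{-\delta}-a_i^2\ge\delta/2$. Let $P$ be large. To the point $(a_it_i)_i$ of $\Lambda$, where $\bt\in L$, assign the weight $\omega=\prod_i\omega_i(t_i)$ with
\[
\omega_i(t)=\exp\Big(-\frac{(e^{-\delta}-a_i^2)t^2}{2P}\Big)\quad(i\in A),\qquad \omega_i(t)=\sinc^2t\quad(i\notin A).
\]
This weight is nonnegative and positive definite, and equals $1$ at the origin. Since $(\sinc^2)^\circ\equiv1$, Lemma \ref{tri} i) shows that Lemma \ref{weighted} applies with $m=k\log(1+\sqrt{4\pi P/\delta})$.

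Put $q=e^{-\delta}/P$. The sum in Lemma \ref{weighted} equals $\vartheta(q)^kZ_L(u)$, where
\[
u_i=w_q\quad(i\in A),\qquad u_i(t)=e^{-Pa_i^2t^2}\sinc^4t\quad(i\notin A).
\]
For $i\notin A$, the function $u_i$ equals $1$ at $0$ and vanishes at all other integers. Also $\sinc r\ge e^{-2r^2}$ for $|r|\le\frac12$. Hence Lemma \ref{weights} applies with $b=8+4P$ and $b'=13P$. As $\vartheta(q)\ge\sqrt{\pi/q}$, the logarithm of the sum is at least
\[
\frac k2\log(\pi P)+\frac{k\delta}2-CP^2\gamma(L).
\]
Comparing with Lemma \ref{weighted}, the leading terms cancel and we get
\[
\frac{k\delta}2\le CP^2\gamma(L)+Ck\log(P/\delta)\,e^{-cP}.
\]
Take $P$ to be a sufficiently large absolute multiple of $\log(1/\delta)$. The last term is then at most $k\delta/4$, and the lemma follows.
\end{proof}

Our main theorem allows the diagonal to vary while the lattice of comparison remains $\Z^n$.

\begin{thm}\label{main}
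There are absolute constants $c_0,c_1>0$ with the following property. Let $\Lambda\ne\Z^n$ be a stable lattice with an upper triangular generator matrix of positive diagonal $a_1,\dots,a_n$, and let $\eps=\max_i|\log a_i|$.
\begin{itemize}
\item[i)] Let $x>0$ and $X=\max(x/\pi,\pi/x)$. If $\eps\le c_0X^{-3}$, then, with $L$ as in \eqref{shape},
\[
\psi_\Lambda(x)\le\exp\big(-c\,e^{-\pi X}\gamma(L)\big)\,\psi_{\Z^n}(x)<\psi_{\Z^n}(x).
\]
\item[ii)] If $\eps\le c_1/\log^3(n+1)$, then $\psi_\Lambda(x)<\psi_{\Z^n}(x)$ for all $x>0$.
\end{itemize}
\end{thm}

\begin{interpretation}
\begin{itemize}
\item[i)] The case $\eps=0$ is \eqref{KH} for the cubic lattice, and it concerns only lattices containing a unit vector. The theorem applies to every stable lattice obtained from a skewing of $\Z^n$ by a linear map with singular values in $[e^{-\eps},e^\eps]$, for $\eps$ as above. Indeed, such a map changes each Gram--Schmidt norm by a factor in the same interval.
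\item[ii)] These lattices give smaller ECDP and REP bounds than a cubic lattice of equal volume. On any compact range of noise levels, normalized by the volume, the permitted distortion does not shrink with the block length.
\item[iii)] Stability cannot be dropped. Every orthogonal lattice of volume one with $\eps>0$ violates the inequality \cite{FS}.
\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Note that $n\ge2$. We take $c_0,c_1\le1/200$, so that $\eps\le1/200$. By \eqref{dual} and \eqref{gdual}, we may assume $x\ge\pi$. If $\eps=0$, both parts follow from Lemma \ref{largex}, so assume $\eps>0$. Put $s_i=\log a_i$; then $\sum_is_i=0$.

i) Lemma \ref{count} gives
\begin{equation}\label{l2}
\sum_is_i^2=\int_0^\eps2\delta\,\#\{i:|s_i|\ge\delta\}\,d\delta\le C\gamma(L)\,\eps\log^2(1/\eps)\le C\gamma(L)\,\eps^{2/3}.
\end{equation}
In particular, $\gamma(L)>0$. Let $\phi(s)=\log\vartheta(xe^{2s})$. For $|s|\le\eps$, the number $q=xe^{2s}$ satisfies $|q-x|\le1$, because $x\eps\le\pi c_0$. Hence
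\[
\phi''(s)\le4q^2\sum_zz^4D_q(z)\le Cx^2e^{-x}.
\]
Taylor's formula, \eqref{l2} and Lemma \ref{largex} now yield
\[
\log\frac{\psi_\Lambda(x)}{\psi_{\Z^n}(x)}=\sum_i\big(\phi(s_i)-\phi(0)\big)-g_\Lambda(x)\le\big(Cx^2\eps^{2/3}-c\big)e^{-x}\gamma(L).
\]
Since $x^2\eps^{2/3}\le\pi^2c_0^{2/3}$, a sufficiently small $c_0$ proves i).

ii) Let $C_1$ be a large absolute constant. If $c_1\le c_0(\pi/C_1)^3$, part i) covers $\pi\le x\le C_1\log(n+1)$. Assume therefore that $x\ge C_1\log(n+1)$. Then $\psi_\Lambda(x/8)\le\vartheta(x/16)^n\le2$. Nonzero vectors of $\Lambda$ have length at least $1$, so
\[
\eta:=2x^2\sum_{\bt\in\Lambda}\|\bt\|^2e^{-x\|\bt\|^2/2}\le4x^2e^{-3x/8}\le\frac1{16}.
\]
We estimate the factors $R_k$ in \eqref{layers}. If $a_k\ge1$, then
\begin{equation}\label{plus}
R_k\le\vartheta(xa_k^2)\le\vartheta(x)-2e^{-x}\big(1-e^{-x(a_k^2-1)}\big)\le\vartheta(x)-(a_k^2-1)e^{-x}.
\end{equation}

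If $a_k<1$, put $d=1-a_k^2\le1/100$ and $f=f_{\Lambda_{k-1},x}$. Let $\bu$ be a shortest vector of $\bmm_k+\Lambda_{k-1}$. Since $(\bu,a_k)\in\Lambda_k$, we have $\|\bu\|^2\ge d$. Suppose first that $\|\bu\|\le\frac14$. Then $2x|\bt\cdot\bu|\le x\|\bt\|^2/2$ on $\Lambda_{k-1}$. Pairing $\pm\bt$ and using $\cosh y\le1+\frac12y^2e^{|y|}$, we get
\[
f(\bu)\le e^{-x\|\bu\|^2}(1+\eta\|\bu\|^2)\le e^{-(x-\eta)d}.
\]
If $\|\bu\|>\frac14$, then $f(\bu)\le e^{-x/32}\psi_{\Lambda_{k-1}}(x/2)\le2e^{-x/32}\le e^{-xd}$, so the same final bound holds. Using this bound for $z=\pm1$, and $f\le1$ for $|z|\ge2$, we obtain
\begin{equation}\label{minus}
R_k-\vartheta(x)\le2e^{-x}(e^{\eta d}-1)+2xd\sum_{z\ge2}z^2e^{-x(1-d)z^2}\le(4\eta+Cxe^{-2x})\,de^{-x}\le\tfrac12(1-a_k^2)e^{-x}.
\end{equation}

Since $\prod_ka_k=1$ and $\eps>0$, the inequality of arithmetic and geometric means gives
\[
\sum_{a_k\ge1}(a_k^2-1)\ge\sum_{a_k<1}(1-a_k^2)>0 .
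\]
Adding \eqref{plus} and \eqref{minus} over $k$ yields $\sum_kR_k<n\vartheta(x)$. Hence $\psi_\Lambda(x)=\prod_kR_k<\vartheta(x)^n$.
\end{IEEEproof}

\begin{ex}
Let $n\ge4$ be a power of two. Let $\Pi$ be the negacyclic shift, given by $\Pi\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $\Pi\mathbf e_n=-\mathbf e_1$. Let $M$ be any real matrix that commutes with $\Pi$, has $|\det M|=1$, and has singular values in $[e^{-\eps},e^\eps]$. The lattice $\Lambda=M\Z^n$ is a twisted embedding of the ring of $2n$th cyclotomic integers.

The map $\Pi$ is an isometry of $\Lambda$ whose characteristic polynomial is irreducible over $\mathbb Q$. The canonical filtration is $\Pi$-invariant by uniqueness, so it is trivial and $\Lambda$ is stable. Theorem \ref{main} gives $\psi_\Lambda(x)\le\psi_{\Z^n}(x)$ whenever $\eps\le c_0X^{-3}$, however large $n$ is.

If $\Lambda$ contains a unit vector $\bu$, then $\bu,\Pi\bu,\dots,\Pi^{n-1}\bu$ are independent, and Hadamard's inequality forces them to be an orthonormal basis of $\Lambda$. So, unless $\Lambda$ is isometric to $\Z^n$, it is not a skewing of $\Z^n$ in any coordinates, and \eqref{KH} does not give this comparison. For instance, let $M$ be the positive square root of $\mathrm{Id}+\lambda(\Pi+\Pi^T)$, rescaled to determinant one, with $\lambda\ne0$ small and fixed. Its columns have squared length strictly between $1$ and $2$. This lattice is therefore not integral, and it also lies outside the families of \cite{K1,K2,SDS}.
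\end{ex}

\section{Conclusions}

When the normalized diagonal $xa_i^2$ stays in a fixed compact range, the logarithmic gain from skewing is comparable to one rounding statistic, uniformly in the dimension. For stable lattices with a nearly constant diagonal, this gain exceeds the loss caused by the unevenness of the diagonal. The cubic lattice therefore has the largest series among all stable lattices in a neighbourhood of its skewings. The size of the neighbourhood is independent of $n$ at each fixed $x$, and is at least of order $(\log n)^{-3}$ for all $x$ together.

We have not optimized the constants. The argument does not give one tolerance valid for all $n$ and all $x$ simultaneously, and it does not treat stable lattices whose Gram--Schmidt norms vary widely in every basis.

\end{document}
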